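# Are two days enough to test the diurnal pattern in volatility? A finite-sample approach with jumps and noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether intraday variance is a daily level times an unknown diurnal pattern, using two days of $n$ equidistant noisy prices. The level of the test is guaranteed in finite samples. The pattern is arbitrary, and each day may have its own Lévy jumps of any activity. The noise may be heavy-tailed and finitely dependent, and also heteroskedastic if it is symmetric. The laws of jumps and noise, relative to the daily level, must be exogenous. The test rests on a symmetry that turns pre-averaged returns into independent coin flips. The same symmetry gives finite-sample tests of linear models for the variance curve and of the number of diurnal patterns.

Suppose further that volatility is exogenous and bounded above and away from zero, and that jumps and noise satisfy a tightness bound. Then the test detects relative fluctuations of order $n^{-1/4}$ in fixed directions, and it attains the adaptive minimax rate over smoothness classes of index above $1/4$. With leverage and Hölder paths, the first rate holds up to logarithms. The only fixed exogenous alternatives that the two-day test misses are those that no valid test can detect.

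## 1 Introduction

Volatility in equity markets follows a pronounced cycle over the trading day. Since Andersen and Bollerslev (1997), it has been common to model spot variance as a daily level times a deterministic function of the time of day. It is hard to tell whether anything else is present, because small jumps and microstructure noise both resemble random movements in volatility.

Christensen, Hounyo and Podolskij (2018), henceforth CHP, test this hypothesis by deflating returns with an estimated pattern and comparing two truncated pre-averaged bipower variations. Their approach leaves three problems open.

1. It needs a history whose length in days grows faster than $\sqrt n$.
2. Its level is asymptotic and requires a jump activity index below one. In their simulations with infinite-activity jumps, normal critical values reject a true null 9–25% of the time at a nominal 5%. Their bootstrap removes much of this distortion, but its justification is again asymptotic.
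3. Their statistic estimates a quantity that is quadratic in the departure from the null, with an error of order $n^{-1/4}$. It therefore resolves relative fluctuations in variance only down to order $n^{-1/8}$.

Related tests of constant or parametric volatility are due to Dette, Podolskij and Vetter (2006), Vetter and Dette (2012), and Liu, Liu and Zhang (2020). Bull (2017) obtains near-optimal detection rates at an asymptotic level, allowing for finite-variation jumps or noise. Brutsche and Riepl (2026) give sharp adaptive results for constant volatility over Hölder classes. Andersen, Thyrsgaard and Todorov (2019) and Kokoszka et al. (2024) test for changes in the pattern over long samples. To our knowledge, none of these procedures has a finite-sample level when both jumps and noise have unknown laws.

In this paper, we construct such a test. We do not estimate the pattern, the jumps or the noise. We combine pre-averaged returns from two times of day on two days into a pair $(P,Q)$. Under the null, and at the correct ratio of daily levels, $(P,Q)$ has the same law as $(P,-Q)$. The sign of $PQ$ is then a fair coin, whatever the nuisance components are. This gives a level bound at every sample size (Theorem 1), and an explicit bound when there is an adapted drift (Theorem 2).

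One might expect so much robustness to slow the rate of detection. For exogenous volatility it does not. The test attains the rates that are optimal with no jumps and with Gaussian noise of known variance (Theorems 3 and 4). Its constants depend on a Lévy measure $\nu$ only through a bound on $\int(x^2\wedge1)\,\nu(dx)$.

Several ingredients are classical. Testing equality of variances by correlating a sum with a difference goes back to Pitman (1939) and Morgan (1939). Exact sign tests and maximization over a nuisance parameter are as in Campbell and Dufour (1995) and Dufour (2006). Pre-averaging is due to Podolskij and Vetter (2009) and Jacod et al. (2009). Chong and Todorov (2024) use differencing to cancel nuisance terms asymptotically. Our combination of chi-square statistics across scales follows Spokoiny (1996) and Baraud, Huet and Laurent (2003). The new elements are a symmetry that removes the pattern, the jumps and the noise at once, and the proof that it loses nothing in rate.

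Our null concerns two days jointly, whereas CHP test one day against a long history that may itself contain stochastic volatility. Our test can also be conservative, and we report no simulations.

Section 2 describes the model, and Section 3 constructs the test and bounds its level. Section 4 studies power, Section 5 establishes optimality, and Section 6 concludes. Proofs are in the Appendix.

## 2 Theoretical setup

Each of $T$ days is identified with $[0,1]$. On day $t$ we observe
$$
Y_{t,i}=X_t(i/n)+\Lambda_{t,i}+\epsilon_{t,i},\qquad X_t(s)=\int_0^s\sigma_t(r)\,dW_t(r),\qquad i=1,\dots,n. \tag{1}
$$
A $\sigma$-field $\mathcal G$ collects the exogenous features of the model.

**Assumption (V).** The functions $\sigma_t$ are positive, square integrable and $\mathcal G$-measurable. Given $\mathcal G$, the $W_t$ are standard Brownian motions, and all $W_t,\Lambda_t,\epsilon_t$ are mutually independent.

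### 2.1 Jumps and microstructure noise

A sequence is $\ell$-dependent if any two sets of its terms whose indices are more than $\ell$ apart are independent. The integer $\ell$ is specified in Section 3.1, and it may be of order $\sqrt n$.

**Assumption (J).** Given $\mathcal G$, $\Lambda_t$ is the sum of a random walk with i.i.d. steps and an independent, stationary, $\ell$-dependent sequence.

**Assumption (A).** Given $\mathcal G$, $\epsilon_t$ is $\ell$-dependent and has the same law as $-\epsilon_t$.

Thus $\Lambda_t$ contains an arbitrary Lévy process, including a constant drift, together with stationary noise of any distribution. The law of $\epsilon_{t,i}$ may change freely over the day. Both components may have different laws on different days, and neither needs any moments. This covers the symmetric diurnal noise in CHP's theory, as well as the tempered stable jumps and MA(1) noise in their simulations.

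### 2.2 The hypothesis

For $w\in\mathbb R^T$ with $\sum_t|w_t|=1$, put
$$
f_w=\sum_{t=1}^Tw_t\sigma_t^2,\qquad D(w)=\int_0^1f_w^2-\Big(\int_0^1f_w\Big)^2 .
$$
Let $\mathcal W$ be the intersection of this $\ell^1$-sphere with a union of closed orthants, and let $D=\min_{w\in\mathcal W}D(w)$. We test
$$
\mathcal H_0:\ D=0 .
$$
In words, some combination of the variance curves is constant over the day. There are three main cases.

- **(E1) The diurnal hypothesis.** Take $T=2$ and $\mathcal W=\{w_1\ge0\ge w_2\}$. If $\sigma_t^2=a_tu$ for any pattern $u$ and levels $a_t>0$, then $\mathcal H_0$ holds with $w\propto(a_2,-a_1)$.
- **(E2) The number of patterns.** Take $T=R+1$ and the whole sphere. Then $\mathcal H_0$ says that, up to additive daily constants, the variance curves are spanned by $R$ unknown patterns.
- **(E3) A linear model for one day.** Append $R$ simulated days with known positive variance curves $u_1,\dots,u_R$ that are linearly independent modulo constants, and take the whole sphere. Then $\mathcal H_0$ says that $\sigma_1^2\in\operatorname{span}\{1,u_1,\dots,u_R\}$. The case $R=0$ is constant volatility. The case $R=1$ contains CHP's null with a known pattern.

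In (E1), $\mathcal H_0$ also includes curves that are affinely related. Proposition 1 shows that this enlargement cannot be avoided.

## 3 A finite-sample test

### 3.1 The pre-averaging step

Let $N\ge2$ be a power of two with $\ell=\lfloor n/(8N)\rfloor\ge1$. Divide each day into $N$ equal *windows*. For window $k$, set $i_k=\lceil(k-1)n/N\rceil$ and
$$
\bar Y_{t,k,r}=\frac1\ell\sum_{i=1}^{\ell}Y_{t,\,i_k+(2r-2)\ell+i},\qquad r=1,2,3,4 .
$$
These are averages over four segments, separated by gaps of $\ell$ observations. Define an outer and an inner pre-averaged return by
$$
p_{tk}=\bar Y_{t,k,4}-\bar Y_{t,k,1},\qquad q_{tk}=\bar Y_{t,k,3}-\bar Y_{t,k,2}.
$$
For a pair $b=(k,k')$ of distinct windows, put
$$
P_b(w)=\sqrt N\sum_t\sqrt{|w_t|}\,(p_{tk}+p_{tk'}),\qquad
Q_b(w)=\sqrt N\sum_t\operatorname{sgn}(w_t)\sqrt{|w_t|}\,(q_{tk}-q_{tk'}),
$$
and let $s_b(w)=\operatorname{sgn}P_b(w)\operatorname{sgn}Q_b(w)$, with $\operatorname{sgn}0=1$.

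### 3.2 The statistic

At scale $j=1,\dots,\log_2N$, divide the day into $2K$ equal *cells* of $m$ windows each, where $K=2^{j-1}$ and $m=N/(2K)$. Draw a uniform permutation $\pi$ of $\{1,\dots,K\}$, independently of everything else. Match morning cell $c$ with afternoon cell $c'=K+\pi(c)$, and pair their windows in chronological order. We write $b\in c$ for the resulting $m$ pairs, and set
$$
S_c(w)=\sum_{b\in c}s_b(w),\qquad \chi_j^2(w)=\frac1m\sum_{c=1}^KS_c(w)^2 .
$$
Fix $\alpha\in(0,1/2]$, and put
$$
x_j=\log\{j(j+1)/\alpha\},\qquad z_j=2\sqrt{Kx_j}+2x_j .
$$

**The test.** Reject $\mathcal H_0$ if, for every $w\in\mathcal W$, there is a scale $j$ with $\chi_j^2(w)\ge K+z_j$.

In (E1), each sign changes at most twice as $w$ moves through $\mathcal W$. The decision can therefore be computed exactly by sorting.

### 3.3 The level

**Theorem 1.** *Assume (V), (J), (A) and $\mathcal H_0$. For every $n$ and $N$ as in Section 3.1, the probability of rejection is at most $\alpha$. The bound remains true after either or both of the following modifications.*

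*(a) In (E1) with $\sigma_1=\sigma_2$, a sequence $Z_t$ is added to day $t$. Given $\mathcal G$, the $Z_t$ are i.i.d. and independent of the other components. Each is the sum of a process with independent increments and an independent $\ell$-dependent sequence.*

*(b) Afterwards, all observations of day $t$ are multiplied by an arbitrary positive random variable $A_t$.*

Part (a) admits jumps at scheduled announcements, jump intensities with their own diurnal shape, and asymmetric diurnal noise, provided their size scales with the daily level. Part (b) lets that level depend on returns in any way, as in a GARCH model. What must be exogenous are the laws of the jumps and noise relative to the level.

The bound holds for arbitrarily small $\alpha$. A Bonferroni correction over many pairs of days is therefore valid at any sampling frequency.

We next allow an adapted drift and further jumps with arbitrary predictable dynamics.

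**Assumption (J′).** $J_t$ is the sum of its jumps, and $|\Delta J_t|\wedge1\le\Delta\Gamma_t$. Here the $\Gamma_t$ are independent subordinators, independent of $(\mathcal G,W,\Lambda,\epsilon,Z)$, whose Lévy measures satisfy $\int x^\beta\nu_t(dx)\le L$.

With $\beta<1$, this is the localized form of CHP's jump condition.

**Theorem 2.** *In the setting of Theorem 1, add $\int_0^s\mu_t(r)\,dr+J_t(s)$ to $X_t(s)$ before any multiplication by $A_t$. Suppose that $\mu$ is progressively measurable for a filtration in which the concatenated $W$ is a Brownian motion and $\mathcal G,\Lambda,\epsilon,Z,\Gamma$ are known at time zero. Suppose also that $\sum_t\int_0^1(\mu_t/\sigma_t)^2\le\theta^2$ for a constant $\theta$. Let $\Phi$ be the standard normal distribution function.*

*(a) If $J=0$, the probability of rejection is at most $\Phi(\Phi^{-1}(\alpha)+\theta)$ for every $n$.*

*(b) If (J′) holds with $\beta<1$ and $\sigma_t^2\ge1/L$, the same bound holds for the upper limit of this probability as $N\to\infty$.*

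For two days, an annualized Sharpe ratio of one gives $\theta<0.1$. A nominal level of 5% then becomes at most 6.2%.

## 4 Power

From now on $Z=0$ and $\mathcal G$ is trivial. Exogenous random volatility is covered by conditioning.

**Assumption (B).** For every day and window, the returns $p,q$ computed from $\Lambda_t+\epsilon_t$ satisfy
$$
\Pr\{\sqrt N(|p|+|q|)\le L\}\ge1/2 .
$$

Suppose that the Lévy component has bounded drift, bounded Gaussian variance and bounded $\int(x^2\wedge1)\nu(dx)$. Suppose also that $\sum_{i'}|\operatorname{cov}(i,i')|$ is uniformly bounded for the noise. Then Chebyshev's inequality gives (B), for a suitable $L$ and large $N\le\sqrt n$. No restriction on jump activity is involved.

Let $\Pi_j$ denote averaging over the cells at scale $j$, and put $e_j(w)=\|f_w-\Pi_jf_w\|_{L^2}^2$.

**Theorem 3.** *Assume (J), (A) and (B). For each $\eta>0$ there is a constant $C=C(T,L,\eta)$ such that the following holds at every scale with $C\le K\le N/C$.*

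*(a) Assume (V), with deterministic $\sigma_t^2\in[1/L,L]$. The test rejects with probability at least $1-\eta$ if*
$$
D(w)\ge C\Big(e_j(w)+\frac{\sqrt{Kx_j}+x_j+K\wedge\log N}{N}\Big)\qquad\text{for all }w\in\mathcal W. \tag{2}
$$

*(b) Let $\sigma_t^2=u_tV_t$, with $u_t$ deterministic and $u_t,V_t\in[1/L,L]$. Let $V$ be continuous within each day and adapted to a filtration for which $W$ is a Brownian motion, so that leverage is allowed. Let all $W_t,\Lambda_t,\epsilon_t$ be mutually independent. The price may also contain a drift bounded by $L$ and jumps satisfying (J′) with $\beta\le1$.*

*For $\delta>0$, let $E$ be the event that each $V_t$ oscillates by at most $\delta$ on each cell and*
$$
D(w)\ge C\Big(e_j(w)+\Big(\delta^2+\frac KN\Big)\log N+\frac{x_j}N\Big)\qquad\text{for all }w\in\mathcal W. \tag{3}
$$
*The probability that $E$ occurs and the test does not reject is at most $\eta$.*

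Let $\mathcal B_\gamma$ be the set of variance curves with values in $[1/L,L]$, $L\ge2$, such that $\|\sigma^2-\Pi_j\sigma^2\|_{L^2}\le L2^{-j\gamma}$ for all $j$. For $\gamma\le1$ it contains a Hölder ball of index $\gamma$. Define
$$
r_n(\gamma)=\Big(\frac{\log\log n}{n}\Big)^{2\gamma/(4\gamma+1)} .
$$
In (E1) we also consider the local alternatives
$$
\sigma_t^2=a_t\,u\,(1+\rho_ny_t),\qquad |y_t|\le1/2,\qquad 0<\rho_n\le1 . \tag{4}
$$
Here $a_t>0$ are constants and $u$ is bounded above and away from zero. We assume that $uy_1$ and $uy_2$ are linearly independent modulo $\operatorname{span}\{1,u\}$.

This independence holds almost surely if $u$ is continuously differentiable and $y_1,y_2$ are continuous Itô processes with positive quadratic variation. Indeed, their cross-variation in time of day is zero, because the increments of $y_1$ are known before those of $y_2$.

**Corollary 1.** *Assume (J), (A) and (B), fix $\alpha$, and let $N$ be the largest power of two not exceeding $\sqrt n$. Parts (a)–(c) are in the setting of Theorem 3(a).*

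*(a) Against fixed variance curves with $D>0$, the power tends to one.*

*(b) Let $1/4<\gamma_1<\gamma_2<\infty$ and $\eta>0$. There is $C'$ such that, for large $n$, the power is at least $1-\eta$ whenever all $\sigma_t^2\in\mathcal B_\gamma$ and $D\ge C'r_n(\gamma)$ for some $\gamma\in[\gamma_1,\gamma_2]$.*

*(c) Under (4) with deterministic $y_t$, the power tends to one if $n^{1/4}\rho_n\to\infty$.*

*(d) In the setting of Theorem 3(b), suppose that (4) holds with adapted $y_t$ whose paths are Hölder continuous of some order $\gamma>0$. The power tends to one if $\rho_n\ge n^{-1/4}(\log n)^{1+1/\gamma}$.*

Under (4), CHP's heteroskedasticity index is of order $\rho_n^2$, and their statistic estimates it with an error of order $n^{-1/4}$. Parts (c) and (d) thus replace $n^{-1/8}$ by $n^{-1/4}$, up to logarithms in (d), and they require no history.

## 5 What no test can do

Throughout this section we are in case (E1).

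**Theorem 4.** *Suppose that there are no jumps and that the noise is known to be i.i.d. $N(0,1)$.*

*(a) Let $1/4<\gamma_1<\gamma_2<\infty$. There is $c_0>0$ such that every sequence of tests with level $\alpha$ at $\sigma_1=\sigma_2\equiv1$ has worst-case power at most $\alpha+o(1)$ over*
$$
\bigcup_{\gamma\in[\gamma_1,\gamma_2]}\{\sigma_1^2,\sigma_2^2\in\mathcal B_\gamma,\ D\ge c_0\,r_n(\gamma)\}.
$$

*(b) Under (4) with deterministic $y_t$ and $n^{1/4}\rho_n\to0$, every sequence of tests with level $\alpha$ at $\sigma_t^2=a_tu$ has power at most $\alpha+o(1)$.*

The rates in Corollary 1(b) and (c) are therefore optimal, including the iterated logarithm.

The last result explains both the form of $D$ and the need for a restriction such as (J). It uses the familiar fact that small jumps can imitate Brownian variance; see Jacod and Reiß (2014).

**Proposition 1.** *Fix $n$ and the law of the noise. Consider a jump-free model with deterministic variance curves that are bounded above and away from zero.*

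*(a) Suppose that a test has level $\alpha$ whenever $\sigma_t^2=a_tu$ and each day has its own compound Poisson jumps. If $D=0$ in the jump-free model, the test rejects there with probability at most $\alpha$.*

*(b) If the test also has level $\alpha$ when the jump intensity is an arbitrary bounded function of day and time, the same conclusion holds whatever the value of $D$.*

## 6 Conclusion

Two days of data suffice for a finite-sample test of the diurnal hypothesis. The pattern, the Lévy measures and the noise distributions can all be left unspecified. Under exogenous volatility this robustness costs nothing in the rate of detection, and the test is consistent against every fixed alternative that a valid test can detect.

The level guarantee uses equidistant sampling, additive noise, and exogeneity of the jump and noise laws relative to the daily level. Under leverage we obtain the local rate only up to logarithms, and we do not claim optimality over smoothness classes.

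## Appendix: Proofs

The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $T$ and $L$.

The contributions of $X_t$ to $p_{tk}$ and $q_{tk}$ are $\int h_k\,dX_t$ and $\int g_k\,dX_t$. The weight functions are supported in window $k$ and satisfy
$$
0\le g_k\le h_k\le1,\qquad h_kg_k=g_k,\qquad \kappa:=N\!\int g_k=2\ell N/n\in[1/8,1/4].
$$
On the first two gaps, each of length at least $\ell/n$, the vector $(h_k,g_k)$ equals $(1,0)$ and $(1,1)$, respectively.

Hence, for deterministic volatility, the contribution $G_b$ of $X$ to $(P_b,Q_b)$ is a centered nondegenerate Gaussian vector. Its off-diagonal covariance is
$$
r_b(w)=N\int_0^1(g_k-g_{k'})f_w . \tag{5}
$$
If $\sigma_t^2\ge1/L$, the eigenvalues of its covariance matrix are $\gtrsim1$. If $\sigma_t^2\le L$, they are $\lesssim1$.

### A.1 Proof of Theorem 1

Condition on $\mathcal G$ and on the permutations. Call a random vector $(P,Q)$ *balanced* if it has the same law as $(P,-Q)$. A sum of independent balanced vectors is balanced.

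The returns of a window depend only on increments inside that window and on the noise in its four segments. Distinct segments are more than $\ell$ observations apart. Thus different windows give independent returns.

The contribution of $\Lambda_t$ to $(P_b,Q_b)$ is balanced for every $w$. Indeed, its returns $(p,q)$ in windows $k$ and $k'$ are i.i.d. Exchanging them preserves $p_{tk}+p_{tk'}$ and reverses $q_{tk}-q_{tk'}$.

The contribution of $\epsilon_t$ is also balanced for every $w$, since in each window its $q$ is symmetric and independent of its $p$.

Choose $w^0\in\mathcal W$ with $f_{w^0}$ constant. By (5), $G_b$ has uncorrelated coordinates at $w^0$ and is therefore balanced. In case (a), take $w^0=(1/2,-1/2)$. Exchanging $Z_1$ and $Z_2$ preserves their contribution to $P_b$ and reverses their contribution to $Q_b$, so that contribution is balanced too.

The Gaussian component excludes ties. It follows that, at each scale, the $s_b(w^0)$ are independent fair signs.

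For a standard normal $\mathcal N$ and $0<v<1/2$,
$$
\mathbb Ee^{vS_c^2/m}=\mathbb Ee^{\sqrt{2v/m}\,S_c\mathcal N}\le\mathbb Ee^{v\mathcal N^2}=(1-2v)^{-1/2}.
$$
Therefore $\log\mathbb Ee^{v(\chi_j^2-K)}\le Kv^2/(1-2v)$. As in Laurent and Massart (2000, Lemma 1), Chernoff's bound gives
$$
\Pr\{\chi_j^2(w^0)\ge K+2\sqrt{Kx}+2x\}\le e^{-x},\qquad x>0. \tag{6}
$$
Rejection requires an exceedance at $w^0$, and $\sum_je^{-x_j}\le\alpha$. This proves the bound, including case (a).

For (b), multiplying day $t$ by $A_t$ amounts to replacing $w$ by the normalized vector $(w_tA_t^2)_t$. This is a bijection of $\mathcal W$, so the decision is unchanged. ∎

### A.2 Proof of Theorem 2

By Girsanov's theorem, there is an equivalent measure $\widetilde\Pr$ under which $\widetilde W=W+\int\mu/\sigma$ is a Brownian motion. The variables known at time zero keep their law and are independent of $\widetilde W$. The density of $\Pr$ with respect to $\widetilde\Pr$ is $\exp(M-\langle M\rangle/2)$, where $M$ is a continuous martingale with $\langle M\rangle\le\theta^2$.

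Continue $M$ with an independent Brownian motion until its bracket equals $\theta^2$. The density is then the conditional expectation of $\exp(\theta\mathcal N-\theta^2/2)$ for a standard normal $\mathcal N$. The Neyman–Pearson lemma gives, for every event $F$,
$$
\Pr(F)\le\Phi\big(\Phi^{-1}(\widetilde\Pr(F))+\theta\big).
$$
Together with Theorem 1, this proves (a).

The domination in (J′) holds under both measures, so for (b) we may assume $\mu=0$. Work at $w^0$, conditionally on $\mathcal G$ and the permutations. A superscript $0$ denotes quantities computed without $J$.

Let $\Gamma_b$ be $\sqrt N$ times the sum of the increments of all $\Gamma_t$ over the two windows of $b$. Then
$$
\mathbb E(\Gamma_b\wedge1)\le\frac2N\sum_t\int(\sqrt Nx\wedge1)\,\nu_t(dx)\lesssim\tau:=N^{\beta/2-1}. \tag{7}
$$
If $\Gamma_b<1$, then $J$ changes each of $P_b,Q_b$ by at most $\Gamma_b$. A sign can therefore change only if
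$$
I_b=1\{\Gamma_b\ge1\ \text{ or }\ |P_b^0|\wedge|Q_b^0|\le\Gamma_b\}
$$
equals one. The variables $P_b^0,Q_b^0$ have bounded densities and are independent of $\Gamma_b$, so $\mathbb EI_b\lesssim\tau$. The pairs $(s_b^0,I_b)$ are independent over $b$.

Put $F_c=\sum_{b\in c}I_b$. Then $\mathbb E|S_c^0|F_c\lesssim m^{3/2}\tau$ and $\mathbb EF_c^2\lesssim m\tau+m^2\tau^2$. Consequently,
$$
\mathbb E|\chi_j^2-\chi_j^{2,0}|\le\frac4m\sum_c\mathbb E(|S_c^0|F_c+F_c^2)\lesssim\sqrt K\,N^{(\beta-1)/2}.
$$
Since $z_j\ge2\sqrt K$ and there are $\log_2N$ scales, $\max_j|\chi_j^2-\chi_j^{2,0}|/z_j\to0$ in probability.

For fixed $v\in(0,1)$, inequality (6) now bounds the upper limit of the rejection probability by $\sum_je^{-v^2x_j}$. Let $v\uparrow1$ and use dominated convergence. ∎

### A.3 Three lemmas

Fix a scale. In Lemmas 1 and 3, the assumptions of Theorem 3(a) hold and $\pi$ is fixed. Write
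$$
\bar s_b=\mathbb Es_b,\qquad \tilde s_b=s_b-\bar s_b,\qquad M_c=\sum_{b\in c}\bar s_b ,
$$
suppressing the argument $w$.

**Lemma 1.** *We have $\sum_b\bar s_b^2\lesssim ND(w)$. There are constants $c_1,C_1>0$, depending only on $T$ and $L$, such that every function $F$ that is constant on cells satisfies*
$$
\sum_cM_c^2\ge c_1m^2\sum_c(F_c-F_{c'})^2-C_1m^2K\|f_w-F\|_{L^2}^2 .
$$

*Proof.* Write $(P_b,Q_b)=G_b+R_b$. By Section A.1, $R_b$ is balanced for every $w$, and it is independent of $G_b$. By (B), $\Pr(|R_b|\le2TL)\ge4^{-T}$.

Keep the two variances of $G_b$ fixed, and let its covariance $r$ vary from $0$ to $r_b$. The Gaussian density $\phi_r$ satisfies $\partial_r\phi_r=\partial_1\partial_2\phi_r$ (Plackett, 1954). At $r=0$, the expected product of the signs is zero. Integration by parts therefore gives
$$
\bar s_b=4\int_0^{r_b}\mathbb E\phi_r(-R_b)\,dr=\omega_br_b,\qquad 1\lesssim\omega_b\lesssim1 .
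$$
The bounds on $\omega_b$ hold because the eigenvalue bounds for $G_b$ persist along this path.

Expression (5) is unchanged when a constant is subtracted from $f_w$. The first claim follows from the Cauchy–Schwarz inequality on each window.

For the second claim, (5) gives
$$
\Big|M_c-\kappa(F_c-F_{c'})\sum_{b\in c}\omega_b\Big|\lesssim N\int_{c\cup c'}|f_w-F| .
$$
The squares of the right-hand sides sum to at most a constant times $N^2K^{-1}\|f_w-F\|_{L^2}^2$. Since $N=2mK$, the claim follows. ∎

**Lemma 2.** *Fix any variance curves. With probability at least $1-4T^2/(K-1)$ over $\pi$, the functions $F=\Pi_jf_w$ satisfy*
$$
\sum_c(F_c-F_{c'})^2\ge K\{D(w)-e_j(w)\}\qquad\text{for all }w .
$$

*Proof.* Let $x,y\in\mathbb R^K$ be the morning and afternoon values of $F$, each centered at its own mean. Let $d$ be the difference of the two means. Then
$$
\sum_c(F_c-F_{c'})^2=|x|^2+|y|^2-2\langle x,y_\pi\rangle+Kd^2,
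$$
$$
K\{D(w)-e_j(w)\}=\tfrac12(|x|^2+|y|^2)+\tfrac14Kd^2 .
$$
As $w$ varies, $x$ and $y$ lie in two spaces of dimension at most $T$. For centered unit vectors, $\mathbb E\langle x,y_\pi\rangle^2=1/(K-1)$. Sum this identity over orthonormal bases of the two spaces and apply Markov's inequality. With the stated probability, $|\langle x,y_\pi\rangle|\le|x||y|/2$ for all $w$, which suffices. ∎

Now define
$$
v_b=M_c-\bar s_b\quad(b\in c),\qquad U_1=\sum_bv_b\tilde s_b,\qquad U_2=\sum_c\sum_{b\ne b'\in c}\tilde s_b\tilde s_{b'} .
$$

**Lemma 3.** *For every $\lambda\in(0,1)$,*
$$
\mathbb E\sup_w|U_2|\lesssim m\sqrt K,\qquad
\mathbb E\sup_w\{-U_1-\lambda mND(w)\}_+\lesssim\frac m\lambda(K\wedge\log N).
$$

*Proof.* The event $\{s_b(w)=1\}$ is a Boolean combination of two half-spaces in $\mathbb R^{2T}$. These sets form a VC class whose dimension depends only on $T$. Hence there is $d=d(T)\ge1$ with the following property: for every probability measure, the class has a $\varrho$-net of size $\lesssim\varrho^{-d}$ in the symmetric-difference metric (van der Vaart and Wellner, 1996, Theorem 2.6.4).

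*The quadratic term.* Let $I$ be a uniformly random subset of the pairs. Then $U_2$ is four times the average, over $I$, of the same sum restricted to $b\in I$ and $b'\notin I$. Symmetrize first over $b\in I$ and then over $b'\notin I$. It remains to bound the expected supremum of $|H(s(w))|$, where
$$
H(s)=\sum_c\ \sum_{b\in c\cap I}\ \sum_{b'\in c\setminus I}\xi_b\xi_{b'}s_bs_{b'}
$$
and the $\xi_b$ are independent fair signs.

Condition on the data. We have $\|H(s)\|_2\le m\sqrt K$. If $s$ and $s'$ differ in $h$ coordinates, then $\|H(s)-H(s')\|_2\le2\sqrt{mh}$. For polynomials of degree two in fair signs, the $L^p$ norm is at most $p-1$ times the $L^2$ norm (O'Donnell, 2014, Theorem 9.21).

Chain along nets of Hamming radius $N2^{-l}$, which have size $\lesssim2^{ld}$, and take $p=4d$. The expected supremum is at most a constant times
$$
m\sqrt K+\sum_{l\ge0}2^{l/4}\sqrt{mN2^{-l}}\lesssim m\sqrt K .
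$$
The same chaining for a linear sum within one cell gives $\mathbb E\sup_w(\sum_{b\in c}\tilde s_b)^2\lesssim m$.

*The linear term: the bound with $K$.* Write
$$
U_1=\sum_cM_c\sum_{b\in c}\tilde s_b-\sum_b\bar s_b\tilde s_b .
$$
Lemma 1 gives $\sum_cM_c^2\lesssim mND(w)$ and $\sum_b|\bar s_b|\lesssim N\sqrt{D(w)}$. Thus
$$
|U_1|\lesssim\sqrt{mND(w)}\,\Big\{K+\sum_c\Big(\sum_{b\in c}\tilde s_b\Big)^2\Big\}^{1/2}.
$$
Young's inequality and the preceding maximal bound give the estimate $mK/\lambda$.

*The linear term: the bound with $\log N$.* By Lemma 1, $|v|^2\le m^2\sum_b\bar s_b^2\lesssim m^2ND(w)$. Symmetrization therefore bounds the required expectation by
$$
2\,\mathbb E\sup_w\Big\{\sum_b\xi_b\,y_b(w)-\lambda'|y(w)|^2\Big\}_+,\qquad y_b=v_bs_b,
$$
where $\lambda'$ is a positive constant times $\lambda/m$.

Given the data, $s(w)$ takes polynomially many values in $N$. Apply the covering bound also to the average of the laws of the pairs. This shows that $\{\bar s(w)\}$ has an $N^{-2}$-net in $\ell^1$ of polynomial size. Hence $\{y(w)\}$ has an $N^{-1}$-net in $\ell^1$ of polynomial size, and passing to that net changes the supremum by $O(1)$.

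For a fixed vector $y$,
$$
\mathbb E\exp\{2\lambda'(\langle\xi,y\rangle-\lambda'|y|^2)\}\le1 .
$$
Summing over the net and applying Jensen's inequality gives a bound of order $(\log N)/\lambda'$. ∎

### A.4 Proof of Theorem 3

**(a)** Take $C$ large enough that the event of Lemma 2 fails with probability at most $\eta/2$, and fix $\pi$ in that event. Since $s_b^2=1$,
$$
m\{\chi_j^2(w)-K\}=\Big(\sum_cM_c^2-\sum_b\bar s_b^2\Big)+2U_1+U_2 .
$$
By (2), $e_j(w)\le D(w)/C$. Also $m\ge C/2$. For large $C$, Lemmas 1 and 2 therefore show that the term in parentheses is at least $c_2mND(w)$, with $c_2\in(0,1)$ depending only on $T$ and $L$.

Apply Lemma 3 with $\lambda=c_2/4$, and then Markov's inequality. With probability at least $1-\eta/2$, simultaneously for all $w$,
$$
\chi_j^2(w)-K\ge\tfrac12c_2ND(w)-C_2\eta^{-1}\big(\sqrt K+K\wedge\log N\big),
$$
where $C_2$ depends only on $T$ and $L$. Since $x_j\ge1$, condition (2) makes the right-hand side exceed $z_j$ when $C$ is large.

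**(b)** Freeze each $V_t$ at the start of every cell, and remove the drift and $J$. Denote the resulting quantities by $P_b^*,Q_b^*,S_c^*$.

Consider the errors that freezing causes in the stochastic integrals. Stop their integrands when the change in $V_t$ within the cell first exceeds $\delta$. This changes nothing on $E$. After normalization by $\sqrt N$, each stopped integral has bracket $\lesssim\delta^2$. By the exponential martingale inequality, all these errors are $\lesssim\delta\sqrt{\log N}$, except with probability $O(1/N)$. The drift contributes $O(N^{-1/2})$.

On $E$ and outside this exceptional event, a sign can differ from its frozen version only if
$$
\Gamma_b\ge1\quad\text{or}\quad|P_b^*|\wedge|Q_b^*|\le\Gamma_b+C_3\big(\delta\sqrt{\log N}+N^{-1/2}\big). \tag{8}
$$

Now regard $w$ and the frozen values of $V$ as free deterministic parameters. The variables $P_b^*,Q_b^*$ are linear forms in a vector of fixed dimension. That vector consists of integrals of $\sqrt{u_t}\,h_k$ and $\sqrt{u_t}\,g_k$ against $W_t$, and of the returns of $\Lambda_t+\epsilon_t$. These vectors, together with $\Gamma_b$, are independent over $b$.

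The sign events and the events (8) are bounded Boolean combinations of half-spaces. We apply the VC inequality, whose symmetrization proof requires only independence, and take a union bound over cells. Except with probability $O(1/N)$, the counts of these events in every cell are within $O(\sqrt{m\log N})$ of their means, uniformly in the parameters.

By (7) and the bounded Gaussian densities, (8) has probability $\lesssim\delta\sqrt{\log N}+N^{-1/2}$ at each parameter value. Uniformity allows us to insert the random frozen values of $V$. With $M_c^*$ denoting the mean of $S_c^*$ evaluated at those values, we obtain
$$
|S_c-M_c^*|\lesssim\sqrt{m\log N}+m\big(\delta\sqrt{\log N}+N^{-1/2}\big).
$$

Apply Lemma 1 to the frozen curves, with $L^2$ as the bound on the variances and with $F=\Pi_jf_w$ formed from the actual curves. On $E$, freezing changes $f_w$ by at most $L\delta$. Lemma 2 applies conditionally on the actual curves, because $\pi$ is independent of them. Together these bounds give, for all $w$,
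$$
\chi_j^2(w)\ge c_3ND(w)-C_4\{Ne_j(w)+(K+N\delta^2)\log N\}.
$$
Since $K+z_j\lesssim K+x_j$, condition (3) forces rejection when $C$ is large. The exceptional probability is $O(1/K)$, which is at most $\eta$ for large $C$. ∎

### A.5 Proof of Corollary 1

**(a)** We have $\sup_we_j(w)\to0$ as $j\to\infty$. Condition (2) therefore holds at a large fixed scale once $n$ is large.

**(b)** Choose $K$ of order $(N/\sqrt{\log\log n})^{2/(4\gamma+1)}$. Then $K$ and $N/K$ both grow polynomially in $n$, and $x_j=O(\log\log n)$. The right-hand side of (2) is $O(r_n(\gamma))$, uniformly in $\gamma\in[\gamma_1,\gamma_2]$.

**(c)** Under (4), every $f_w$ lies in the fixed space $\operatorname{span}\{1,u,uy_1,uy_2\}$. Linear independence gives $D(w)\ge c_4\rho_n^2$ for some $c_4>0$. Finite dimensionality gives $\sup_{w,n}e_j(w)/D(w)\to0$ as $j\to\infty$. For each $\eta$, condition (2) thus holds at a large fixed scale for all large $n$.

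**(d)** The two properties used in (c) hold almost surely, with a random $c_4$. Take $K$ of order $(\log N)^{1/\gamma}$ and $\delta=\rho_nK^{-\gamma}(\log N)^{1/4}$. The oscillation condition then has probability tending to one, and $(\delta^2+K/N)\log N=o(\rho_n^2)$. Hence $\Pr(E)\to1$. ∎

### A.6 Proof of Theorem 4

We use the second-moment method (Ingster and Suslina, 2003; Spokoiny, 1996), with a blockwise reduction in the spirit of Reiß (2011).

Let $N$ be as in Corollary 1, and reveal $X_t$ at all window endpoints. This can only increase the available information. The data split into $2N$ independent blocks. Each block consists of the increment of $X_t$ over a window and the noisy observations in that window, measured from the value of $X_t$ at its start.

Under the null, a block has covariance $\Sigma=\Sigma_X+\operatorname{diag}(0,I)$, where $\Sigma_X$ is the contribution of $X_t$. Let $\lambda_l\in[0,1]$ be the eigenvalues of $\Sigma^{-1/2}\Sigma_X\Sigma^{-1/2}$. Regressing the remaining coordinates on the window increment gives
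$$
\sum_l\lambda_l\le1+\operatorname{tr}B=O(1).
$$
Here $B$ is the conditional covariance of the intermediate values of $X_t$, and $\operatorname{tr}B=O(n/N^2)$.

**(b)** The change in a block's covariance lies between $-\rho_n\Sigma_X$ and $\rho_n\Sigma_X$. After normalization by $\Sigma$, its squared Frobenius norm is at most $\rho_n^2\sum_l\lambda_l^2=O(\rho_n^2)$. The total Kullback–Leibler divergence is therefore $O(N\rho_n^2)\to0$.

**(a)** Let $\varphi_y$ be the density of a block when the variance on its window is $1+y$. For $|y|,|y'|\le1/2$,
$$
\int\frac{\varphi_y\varphi_{y'}}{\varphi_0}=\prod_l(1-yy'\lambda_l^2)^{-1/2}\le\exp\{\iota\,yy'+O(y^2y'^2)\},\qquad \iota=\tfrac12\sum_l\lambda_l^2=O(1). \tag{9}
$$

Put $h=\log\log n$, and define $\gamma(j)$ by $2^{-2j\gamma(j)}=2^{j/2}\sqrt h/N$. Let $\mathcal J$ be the set of scales with $\gamma(j)\in[\gamma_1,\gamma_2]$. Its size is of order $\log n=e^h$. For $j\in\mathcal J$, we have $2^j\le N$, and $2^{-2j\gamma(j)}$ is of order $r_n(\gamma(j))$.

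Draw $j$ uniformly from $\mathcal J$. On cell $c$ of day $t$, set
$$
\sigma_t^2=1+\varrho_j\xi_{tc},\qquad \varrho_j=\zeta\,2^{-j\gamma(j)},
$$
where the $\xi_{tc}$ are independent fair signs and $\zeta$ is a small constant. These curves belong to $\mathcal B_{\gamma(j)}$. The empirical covariance matrix of $(\xi_{1c},\xi_{2c})$ over the cells tends in probability to the identity. Hence $D\ge\varrho_j^2/4$ with probability tending to one.

Consider two independent draws from this prior, at scales $j\le j'$. Multiply (9) over the blocks and integrate out the signs at scale $j'$. Each of the $2^{j'+1}$ signs has a coefficient of size $O(\varrho_j\varrho_{j'}N2^{-j'})$. The remainders in (9) sum to $O(N\varrho_j^2\varrho_{j'}^2)$. Since $\cosh x\le e^{x^2/2}$ and $2^{j'}\le N$, the result is at most
$$
\exp\{C_5\varrho_j^2\varrho_{j'}^2N^22^{-j'}\}=\exp\{C_5\zeta^4h\,2^{-(j'-j)/2}\}.
$$
The chi-square divergence of the mixture from the null is therefore at most
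$$
\frac2{|\mathcal J|}\sum_{d\ge0}\Big(\exp\{C_5\zeta^4h\,2^{-d/2}\}-1\Big)=O\big(h\,e^{(C_5\zeta^4-1)h}\big).
$$
This tends to zero for small $\zeta$. Thus every test with level $\alpha$ has average power at most $\alpha+o(1)$ under the prior. The prior is concentrated on the stated alternatives when $c_0$ is small enough. ∎

### A.7 Proof of Proposition 1

Let $v\ge0$ be a bounded function. Consider jumps with intensity $\lambda v(s)$ and independent $N(0,1/\lambda)$ sizes. Given the jump counts, their increment over a sampling interval is centered Gaussian. As $\lambda\to\infty$, its variance converges in probability to the integral of $v$ over that interval. For fixed $n$, adding these jumps to a model with positive variance $\sigma^2$ therefore approximates the model with variance $\sigma^2+v$ in total variation. Adding independent noise preserves this convergence.

**(a)** If $D=0$, then after possibly exchanging the days, $\sigma_2^2=a\sigma_1^2+v$ for constants $a,v\ge0$. Take $u=\sigma_1^2$ and imitate $v$ by jumps of constant intensity. If $a=0$, use a positive level on day 2 that tends to zero. The given law is thus a total-variation limit of laws under which the test has level $\alpha$.

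**(b)** Choose $a>0$ so small that $v=\sigma_2^2-a\sigma_1^2\ge0$, and apply the same approximation with this time-varying $v$. ∎
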